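\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Proving Convergence of Federated Learning with Client Dropout\\ without a Drift Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In federated learning (FL), a server that loses some of its clients in a round must put something in place of their updates. Wang and Xu proved that, whatever the substitutes are, the usual nonconvex convergence bound survives with one extra term, proportional to the mean squared substitution error. Their analysis relies on a separate lemma that bounds the drift of the local models by solving a recursion. This paper gives a self-contained proof, under one page long, that needs no such lemma. We subtract two offsets from each local gradient, one for heterogeneity and one for the substitution error. Smoothness then gives one inequality at the server and one at the clients, and every term that involves a local model cancels when the two are added. The theorem follows under its original assumptions, for its whole range of learning rates, and with its unspecified constant equal to $1/2$.
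\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data held by many clients. In each round the clients take several stochastic gradient steps and a server averages their updates \cite{mcmahan}. Clients can also drop out, in a pattern that the server neither chooses nor predicts. Wang and Xu \cite{wangxu} model this by letting a \textit{substitute} stand in for every missing update. Their main theorem \cite[Theorem 1]{wangxu} bounds the gradient norm in terms of the errors made by the substitutes, and their guarantees for particular substitution rules are all derived from it.

This paper is about the proof of that theorem. The obstacle is \textit{client drift}. Gradients are evaluated at local models that move away from the global model, and how far these move depends on the same gradients. The customary way out of this circle has three stages: prove a descent inequality that contains the drift, prove and solve a second inequality that has the drift on both sides, and substitute the solution back. We show that the second inequality never has to be formed or solved.

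\textbf{Main Contributions}. (1) We prove the theorem by adding two inequalities and summing over the rounds. There is no auxiliary lemma, no recursion over the local steps and no self-bounding estimate. The tools are smoothness, the triangle and Cauchy--Schwarz inequalities, and the orthogonality of the gradient noise. (2) One change of variables removes both the heterogeneity and the substitution error from the server step. Dropout therefore produces no cross terms in the descent inequality. (3) Nothing is lost in strength. We keep the hypotheses of \cite{wangxu}, obtain the explicit constant $c=1/2$, and reduce three of the coefficients in the bound.

\section{Related Work}
The theorem of \cite{wangxu} extends the full participation bound of \cite{yang} for FedAvg with separate local and global learning rates. Its analysis imports the drift lemma of \cite{reddi}, which, like that of \cite{scaffold}, is proved by unrolling a recursion for the squared distance between the local and global models. A shorter route, taken in \cite{fednova}, sums over the local steps, bounds the total drift by a fraction of itself plus other terms, and rearranges. Recent analyses in other settings also solve for the drift in a separate lemma; see \cite[Lemma 6]{abc} and \cite[Lemma D.10]{morishita}. Our proof omits this stage in either form.

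The closest argument that we know is that of Zhou and Cong \cite{zhoucong}, who treat identically distributed clients with exact averaging. They retain the negative squared norms of the local gradients in the descent inequality and use them to pay for the local displacement. A similar device appears for asynchronous SGD in \cite{lian}. The cancellation in our proof is this idea. It does not carry over as it stands, because comparing a heterogeneous client's gradient with the global gradient leaves an error that does not shrink with the learning rate.

We remove that error by recentering each local gradient at the start of the round. This is the correction used by SVRG \cite{svrg} and, in FL, by SCAFFOLD \cite{scaffold} and FedLin \cite{fedlin}. There it changes the algorithm, whereas here it is only notation. Our contribution is the observation that, after this correction and a further shift by the substitution error, the cancellation proves the whole theorem of \cite{wangxu}. The final summation over rounds is the standard one for nonconvex SGD \cite{ghadimi}.

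\section{Federated Learning with Client Dropout}\label{sec:model}
We use the model of \cite{wangxu}. There are $K$ clients, and client $k$ has the objective $F^k(w)=\E_{\xi\sim\mathcal{D}^k}[F^k(w;\xi)]$ on $\mathbb{R}^d$. The goal is to minimize
\[
f(w):=\frac1K\sum_{k=1}^K F^k(w).
\]
Training starts at a fixed point $w_0$. We write $f_0=f(w_0)$ and $f_*=\inf f>-\infty$. Given a number $E$ of local steps and learning rates $\eta_L,\eta>0$, round $t$ proceeds as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Local training}. Client $k$ starts at $w^k_{t,0}=w_t$ and, for $\tau=0,\dots,E-1$, sets
\[
g^k_{t,\tau}=\nabla F^k(w^k_{t,\tau};\xi^k_{t,\tau}),\qquad w^k_{t,\tau+1}=w^k_{t,\tau}-\eta_L g^k_{t,\tau}.
\]
The mini-batches $\xi^k_{t,\tau}\sim\mathcal{D}^k$ are independent of each other and of all earlier rounds. The true update of the client is $\Delta^k_t=-\sum_{\tau<E}g^k_{t,\tau}$.
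\item \textbf{Substitution}. Only the clients in a set $\mathcal{S}_t$ report. For $k\notin\mathcal{S}_t$, step (1) describes what the client would have computed, and the server uses some vector $\tilde\Delta^k_t$ in place of $\Delta^k_t$.
\item \textbf{Aggregation}. The server sets
\[
w_{t+1}=w_t+\eta\eta_L\Delta_t,\qquad \Delta_t=\frac1K\Big(\sum_{k\in\mathcal{S}_t}\Delta^k_t+\sum_{k\notin\mathcal{S}_t}\tilde\Delta^k_t\Big).
\]
\end{enumerate}
The \textit{substitution error} is $e_t:=\Delta_t-\frac1K\sum_k\Delta^k_t$. It may be biased, and it may depend in any way on the past and on the mini-batches of the current round.

\section{Convergence Analysis}
The three assumptions below are those of \cite{wangxu}. Each is required for all clients $k$ and all $x,y\in\mathbb{R}^d$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\|\nabla F^k(x)-\nabla F^k(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Unbiased Gradients]\label{a:unbiased}
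$\E_{\xi\sim\mathcal{D}^k}[\nabla F^k(x;\xi)]=\nabla F^k(x)$.
\end{assumption}

\begin{assumption}[Bounded Noise and Heterogeneity]\label{a:var}
$\E_{\xi\sim\mathcal{D}^k}\|\nabla F^k(x;\xi)-\nabla F^k(x)\|^2\le\rho_L^2$ and $\|\nabla F^k(x)-\nabla f(x)\|\le\rho_G$.
\end{assumption}

From here on, $\E$ is the expectation over the whole run.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:smooth}--\ref{a:var} hold, $\eta_L\le\frac1{8EL}$ and $\eta\eta_L\le\frac1{4EL}$. Then, for every $T\ge1$ and any substitution errors,
\begin{equation}\label{eq:main}
\begin{split}
\frac1{2T}\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\le{}&\frac{f_0-f_*}{\eta\eta_LET}+4\eta_L^2EL^2(\rho_L^2+E\rho_G^2)\\
&+\frac{\eta\eta_LL}{K}\rho_L^2+\frac1{E^2T}\sum_{t=0}^{T-1}\E\|e_t\|^2.
\end{split}
\end{equation}
In particular, the bound of \cite[Theorem 1]{wangxu} holds with $c=1/2$:
\begin{equation}\label{eq:source}
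\min_{0\le t<T}\E\|\nabla f(w_t)\|^2\le\frac{f_0-f_*}{c\eta\eta_LET}+\Phi+\Psi,
\end{equation}
where
\[
\Phi=\frac1c\Big[5\eta_L^2EL^2(\rho_L^2+6E\rho_G^2)+\frac{\eta\eta_LL}{K}\rho_L^2\Big],\qquad
\Psi=\frac{1+3\eta\eta_LLE}{cE^2T}\sum_{t=0}^{T-1}\E\|e_t\|^2.
\]
\end{theorem}

The complete proof is in Appendix \ref{app:main}. It works with the shifted gradients
\[
v^k_\tau=\nabla F^k(w^k_{t,\tau})-\big(\nabla F^k(w_t)-\nabla f(w_t)\big)-\frac{e_t}{E}.
\]
Up to noise, the server takes a descent step with their average. Its expected change in $f$, divided by $\eta\eta_LE$, is therefore at most a noise term plus
\[
Q=\frac1{KE}\sum_{k,\tau}\E\Big[\tfrac14\|v^k_\tau\|^2-\langle\nabla f(w_t),v^k_\tau\rangle\Big].
\]
At the clients, smoothness says that $v^k_\tau$ is close to $\nabla f(w_t)$. Squaring and expanding that statement bounds $Q+\frac12\E\|\nabla f(w_t)\|^2$. Since the same $Q$ occurs in both places, the size of the $v^k_\tau$ never has to be determined, and neither does the size of the drift.

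For comparison, the drift lemma quoted in \cite{wangxu} reads
\[
\frac1K\sum_k\E\|w^k_{t,\tau}-w_t\|^2\le5E\eta_L^2(\rho_L^2+6E\rho_G^2)+30E^2\eta_L^2\,\E\|\nabla f(w_t)\|^2.
\]
Besides requiring its own proof, such a bound brings back a multiple of $\E\|\nabla f(w_t)\|^2$, which must then be subtracted from the descent. No such term arises in our proof, so the constant $1/2$ is valid up to the largest permitted learning rates.

\underline{\textbf{Convergence Rate}}: Take $\eta_L=1/(8EL\sqrt T)$ and $\eta=2\sqrt{KE}$, which is the choice of \cite{yang} up to constants. These rates are admissible for $T\ge KE$, and \eqref{eq:main} becomes
\[
\frac1T\sum_{t<T}\E\|\nabla f(w_t)\|^2\le\frac{8L(f_0-f_*)+\rho_L^2/2}{\sqrt{KET}}+\frac{\rho_G^2+\rho_L^2/E}{8T}+\frac2{E^2T}\sum_{t<T}\E\|e_t\|^2.
\]

\section{Application to Friend Model Substitution}\label{sec:friend}
We briefly recall how \cite{wangxu} applies the theorem; nothing in this section is used in its proof. Fix the sets $\mathcal{S}_t$, each missing at most $\alpha K$ clients, where $\alpha<1$.

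\begin{assumption}[Pairwise Differences]\label{a:pair}
From any common starting model, the true updates of clients $i$ and $j$ have mean squared distance at most $\sigma_{i,j}^2$.
\end{assumption}

Let $\sigma_P^2=\max_{i,j}\sigma^2_{i,j}$, fix $\sigma_F^2<\sigma_P^2$, and call $i$ and $j$ \textit{friends} if $\sigma^2_{i,j}\le\sigma_F^2$. Suppose that each substitute in round $t$ is a convex combination of reported updates, that its weights are determined by earlier rounds, and that its expected total weight on non-friends is at most $p_t$. Then (Appendix \ref{app:error})
\begin{equation}\label{eq:friend}
\E\|e_t\|^2\le\alpha^2\big(\sigma_F^2+p_t(\sigma_P^2-\sigma_F^2)\big).
\end{equation}
Averaging over the reporting clients is covered by $p_t=1$ and adds at most $2\alpha^2\sigma_P^2/E^2$ to the rate above. Always substituting a friend gives $p_t=0$ and adds at most $2\alpha^2\sigma_F^2/E^2$. Any rule with $p_t\to0$ attains the latter bound as $T\to\infty$. Estimating $p_t$ for the friend discovery algorithm of \cite{wangxu} is a separate question, which we do not revisit.

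\section{Conclusion}
The convergence theorem for FL with substituted updates does not need a drift lemma. After the local gradients are shifted by the client's initial gradient offset and by the substitution error, the theorem is the sum of two smoothness inequalities. The resulting proof covers the full statement of \cite{wangxu} and makes its constant explicit.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that $\E\|e_t\|^2<\infty$ for all $t<T$. All expectations below are then finite, because the gradients grow at most linearly and the noise has bounded variance. For random vectors, write $(X,Y)=\E\langle X,Y\rangle$ and $|X|=(X,X)^{1/2}$. Put $a=\eta_LEL$ and $\gamma=\eta\eta_LE$, so that $a\le\frac18$ and $\gamma L\le\frac14$.

Fix a round $t$, and let $G=\nabla f(w_t)$ and $\epsilon=e_t/E$. Define $v^k_\tau$ by
\begin{equation}\label{eq:split}
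g^k_{t,\tau}=v^k_\tau+\epsilon+h^k+n^k_\tau,\qquad h^k:=\nabla F^k(w_t)-G,\qquad n^k_\tau:=g^k_{t,\tau}-\nabla F^k(w^k_{t,\tau}).
\end{equation}
A bar denotes the average over all $KE$ pairs $(k,\tau)$. Let $V_k=\frac1E\sum_{\tau<E}|v^k_\tau|^2$ and $V=\frac1K\sum_kV_k$.

Order the pairs $(k,\tau)$ lexicographically. By Assumption \ref{a:unbiased}, $n^k_\tau$ has mean zero given $w_t$ and the mini-batches of the earlier pairs. Hence the $n^k_\tau$ are orthogonal to $G$ and to each other, and by Assumption \ref{a:var} a sum of $m$ of them has norm at most $\sqrt m\,\rho_L$.

\textbf{Server}. Since $\bar h=0$, we have $w_{t+1}=w_t-\gamma(\bar g-\epsilon)=w_t-\gamma(\bar v+\bar n)$. Smoothness gives $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac L2\|y\|^2$. Also $(G,\bar n)=0$ and $\frac12|\bar v+\bar n|^2\le|\bar v|^2+|\bar n|^2\le V+\rho_L^2/(KE)$. As $\gamma L\le\frac14$, it follows that
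\begin{equation}\label{eq:server}
\frac{\E f(w_{t+1})-\E f(w_t)}{\gamma}\le\Big[\frac V4-(G,\bar v)\Big]+\frac{\gamma L\rho_L^2}{KE}.
\end{equation}

\textbf{Clients}. We have $v^k_\tau-G=\nabla F^k(w^k_{t,\tau})-\nabla F^k(w_t)-\epsilon$. Smoothness, followed by the triangle inequality on the four parts of \eqref{eq:split}, gives
\begin{align*}
|v^k_\tau-G|\le|\epsilon|+\frac aE\Big|\sum_{s<\tau}g^k_{t,s}\Big|
&\le|\epsilon|+a\Big(\sqrt{V_k}+|\epsilon|+\rho_G+\frac{\rho_L}{\sqrt E}\Big)\\
&\le\frac14\cdot\frac{\sqrt{V_k}}2+\frac98\cdot|\epsilon|+\frac12\cdot2a\rho_G+\frac12\cdot\frac{2a\rho_L}{\sqrt E}.
\end{align*}
The squares of $\frac14,\frac98,\frac12,\frac12$ sum to $\frac{117}{64}<2$, so by Cauchy--Schwarz
\[
\frac12|v^k_\tau-G|^2\le\frac{V_k}4+|\epsilon|^2+4a^2\Big(\rho_G^2+\frac{\rho_L^2}E\Big).
\]
The average of the left side over $(k,\tau)$ is $\frac12|G|^2+\frac V2-(G,\bar v)$. Therefore
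\begin{equation}\label{eq:client}
\frac12|G|^2+\Big[\frac V4-(G,\bar v)\Big]\le|\epsilon|^2+4a^2\Big(\rho_G^2+\frac{\rho_L^2}E\Big).
\end{equation}

\textbf{Sum}. Add \eqref{eq:server} and \eqref{eq:client}. The square brackets cancel, leaving
\[
\frac12\E\|\nabla f(w_t)\|^2\le\frac{\E f(w_t)-\E f(w_{t+1})}{\gamma}+4a^2\Big(\rho_G^2+\frac{\rho_L^2}E\Big)+\frac{\gamma L\rho_L^2}{KE}+\frac{\E\|e_t\|^2}{E^2}.
\]
Averaging over $t<T$ and using $\E f(w_T)\ge f_*$ proves \eqref{eq:main}. A minimum is at most an average, so \eqref{eq:source} with $c=1/2$ follows term by term. \qed

\subsection{Proof of the Error Bound \eqref{eq:friend}}\label{app:error}
Write $\tilde\Delta^k_t=\sum_{j\in\mathcal{S}_t}\lambda_{k,j}\Delta^j_t$, and let $m\le\alpha K$ be the number of missing clients. Then $e_t=\frac1K\sum_{k\notin\mathcal{S}_t}\sum_j\lambda_{k,j}(\Delta^j_t-\Delta^k_t)$. Apply convexity of the squared norm, and then Assumption \ref{a:pair} conditionally on the earlier rounds:
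\[
\E\|e_t\|^2\le\frac m{K^2}\sum_{k\notin\mathcal{S}_t}\sum_{j\in\mathcal{S}_t}\E[\lambda_{k,j}]\,\sigma^2_{k,j}.
\]
Each inner sum is at most $\sigma_F^2+p_t(\sigma_P^2-\sigma_F^2)$, and $m^2/K^2\le\alpha^2$. \qed

\end{document}
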